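# Project and Hash: Order-Optimal Robustness for Nearest Neighbor Retrieval on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified defense for retrieval bounds the robust radius of one encoder from below. We ask how large this radius is for the best encoder, and we determine it up to a universal constant factor for Gaussian data. The result holds for every covariance, every gallery size $N\ge2$ and every embedding dimension $k$ below the input dimension. In our setting, one encoder is fixed before the gallery is drawn and embeds both queries and gallery items. Ranking is Euclidean, an $\ell_2$ adversary perturbs a copy of a gallery item, and Recall@1 must stay at 90% or more. The encoder may be any Borel map.

The optimal radius has the order of the solution $r$ of $\mathcal L(r)+\mathcal H(r)=\log N$. Here $\mathcal L$ is the rate–distortion function of the top $k$ principal components at distortion $r^2$, and $\mathcal H$ is the water-filling channel capacity of the other components at power $r^{-2}$. A projection combined with a hash attains this order. Principal component projection alone is order-optimal whenever $N\le k^k$, and this can fail once $N^{1/k}/k\to\infty$. For continuous encoders the law extends to Recall@$K$ with $N/K\ge2$ in place of $N$. We also show that the RetrievalGuard certificate is smaller than the optimum by a factor $\Omega(\sqrt k)$ on isotropic data with $N\le e^k$.

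## 1. Introduction

An image retrieval system maps images to vectors in $\mathbb R^k$ and answers a query with the gallery items whose vectors are nearest. Small perturbations of the query can change the answer. Wu, Zhang and Huang (2022) gave the first certified defense for this task, RetrievalGuard. It averages a base encoder over Gaussian noise and converts the margin of the averaged embedding into an $\ell_2$ radius. In their experiments the certified recall improves as $k$ grows.

A certificate does not say how much robustness was available. A small certified radius could be due to the certificate, to the training of the encoder, or to the use of only $k$ coordinates for $N$ identities. To separate these causes, one needs the largest radius that any encoder can achieve.

**Challenges.** For classifiers, concentration of measure limits the robust radius. That argument does not apply directly to retrieval. The decision regions depend on the gallery, which contains the match of the query, so given the gallery the query no longer follows the data distribution. Packing arguments in the embedding space need a Lipschitz constant or a margin, and an arbitrary encoder has neither. Waist inequalities provide one embedding that many inputs can reach. At small radii, however, these inputs may be a tiny fraction of the data, and the system can afford to fail on them.

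**Our setting.** The data are Gaussian with standard deviations $\sigma_1\ge\dots\ge\sigma_d$ along the principal axes. The gallery holds one item for each of $N$ independent identities. The encoder may depend on the distribution but not on the gallery, as in benchmarks whose test classes are unseen in training. The same encoder is applied to queries and gallery items. Our upper bound allows the query to be a different image of the same identity. The matching construction is for queries that are copies of gallery items.

**Summary of contributions.** The following statements concern copy queries and 90% robust recall.

- We prove that the optimal radius is within universal constant factors of the solution of $\mathcal L(r)+\mathcal H(r)=\log(N/K)$ (Theorem 3.13). This covers all Borel encoders for Recall@1, and all continuous encoders for Recall@$K$ with $N\ge2K$.
- We show that no such encoder beats principal component projection by more than a constant factor when $N/K\le k^k$ (Corollary 4.1). For standard Gaussian data, $K=1$ and $d\ge4(k+\log N)$, the optimal radius has order
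$$\sqrt k\,N^{-1/k}\quad\text{if }N\le k^k,\qquad\big(k+\log(N/k^k)\big)^{-1/2}\quad\text{if }N\ge k^k.$$
- We show that the RetrievalGuard certificate has root mean square at most $\sigma_1$, for every base encoder, noise level and embedding dimension (Proposition 4.4).

## 2. Related Works

**Certified retrieval.** Wu et al. (2022) adapted randomized smoothing (Cohen et al., 2019) to embeddings and listed retrieval with several neighbors as future work. Xia et al. (2026) certify smoothed features and derive a radius for top-1 retrieval. Both works give guarantees for particular encoders.

**Limits of robust classification.** Fawzi et al. (2018) used Gaussian isoperimetry to bound the robustness of every classifier on data from a smooth generator. Their bound decreases with the number of classes. Mahloujifar et al. (2019) treat general concentrated spaces. Our Lemma 3.10 is a version of this argument for classifiers that may abstain on most inputs. Expansion of small sets also underlies lower bounds for locality-sensitive hashing (Motwani et al., 2007).

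**Embedding dimension in retrieval.** Weller et al. (2025) and Bangachev et al. (2026) study which relevance patterns and margins can be realized in a given dimension. Furon (2020) relates intrinsic dimension to the effect of perturbations in the feature space. Here the perturbation acts on the input, and we optimize over encoders.

The closest work we know is by Lui et al. (2018), who use waist inequalities to bound the precision of Lipschitz dimension reduction. Their general bound concerns one worst fiber. Their average-case bound needs one-dimensional output or a special network structure, and they note that typical fibers of general maps can be small (Alpert and Guth, 2015).

**What is new here.** We bound robustness at typical queries, with no Lipschitz or architectural assumption, and match the bound for all values of the parameters. Several tools are borrowed. Ball carving goes back to Charikar et al. (1998) and was used for hashing by Andoni and Indyk (2006). That nearest neighbor graphs in $\mathbb R^k$ can be cut cheaply is the theme of Miller et al. (1997). The waist inequality is due to Gromov (2003) and Akopyan and Karasev (2018). The two water-filling formulas are classical (Cover and Thomas, 2006). Our contribution is to show that their sum governs robust retrieval.

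## 3. Project and Hash

Let $\mu=\mathcal N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2))$ with $\sigma_1\ge\dots\ge\sigma_d>0$, and let $1\le k<d$. Every nondegenerate Gaussian has this form after a rigid motion. Put $Px=(x_1,\dots,x_k)$ for the principal component projection and $V=\sum_{i\le k}\sigma_i^2$.

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball and $\Phi$ for the standard normal distribution function. Logarithms are natural, and $\asymp$ hides universal constant factors. A family of sets is *$t$-separated* if any two points in different sets are more than $t$ apart.

**Intuition.** A projection moves by at most $r$ under attack, and it can keep about $e^{\mathcal L(r)}$ items apart. A hash does not move at all unless the attack crosses a cell boundary. It also uses no extra dimension, because different cells can be sent to distant parts of $\mathbb R^k$. If most points must be far from the boundaries, the discarded coordinates support about $e^{\mathcal H(r)}$ cells. For the converse, we round an arbitrary robust encoder to a partial hash. The loss in this rounding matches what the projection contributes.

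### 3.1 Robust recall and the capacity function

Let $(q_1,x_1),\dots,(q_N,x_N)$ be i.i.d. pairs, each consisting of a query and a gallery item. Both members have law $\mu$, and $(q_i,x_i)$ has the same law as $(x_i,q_i)$. The *copy model* is the case $q_i=x_i$. Fix an integer $K\ge1$ with $M:=N/K\ge2$.

**Definition 3.1** (Optimal radius). An encoder $g:\mathbb R^d\to\mathbb R^k$ is *admissible* if it is continuous, or if it is Borel and $K=1$. A point $y\in\mathbb R^k$ *retrieves* $i$ if fewer than $K$ indices $j\ne i$ satisfy $|y-g(x_j)|\le|y-g(x_i)|$. Query $i$ is *$r$-robust* if $g(z)$ retrieves $i$ for every $z\in B(q_i,r)$. The encoder *achieves* $r$ if query 1 is $r$-robust with probability at least $0.9$. Let $r_{\rm opt}$ be the supremum of the radii achieved by admissible encoders.

A point retrieves at most $K$ indices. The event that a query is robust has an analytic complement, so it is measurable. An encoder trained on independent data is covered by conditioning on that data.

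**Definition 3.2** (Capacity function). For $0<r\le\sqrt V$, define $v=v(r)\in(0,\sigma_1]$ and $w=w(r)\in(0,\sigma_{k+1})$ by
$$\sum_{i\le k}\min(\sigma_i^2,v^2)=r^2,\qquad\sum_{i>k}\big(w^{-2}-\sigma_i^{-2}\big)_+=r^{-2}.$$
Set
$$\mathcal L(r)=\sum_{i\le k}\log^+\frac{\sigma_i}{v},\qquad\mathcal H(r)=\sum_{i>k}\log^+\frac{\sigma_i}{w},\qquad\mathcal C=\mathcal L+\mathcal H.$$
We also use the effective dimensions
$$n(r)=\frac{r^2}{v^2}=\sum_{i\le k}\min\Big(\frac{\sigma_i^2}{v^2},1\Big)\ge1,\qquad m(r)=\frac{w^2}{r^2}=\sum_{i>k}\Big(1-\frac{w^2}{\sigma_i^2}\Big)_+.$$

**Lemma 3.3.** *Let $0<r\le\sqrt V$ and $t\ge0$.*

*(a) $\mathcal L(e^{-t}r)\ge\mathcal L(r)+t\,n(r)$ and $\mathcal H(e^{-t}r)\ge\mathcal H(r)+t\,m(r)$.*

*(b) $\mathcal H(r)\le\sigma_{k+1}^2/(2r^2)$.*

*(c) If $r\le\sqrt k\,\sigma_k$, then $n(r)=k$ and $\mathcal L(r)=\sum_{i\le k}\log(\sqrt k\,\sigma_i/r)$. Otherwise $v(r)>\sigma_k$.*

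*(d) The function $\mathcal C$ is strictly decreasing, and there is a unique $r_\star\in(0,\sqrt V)$ with $\mathcal C(r_\star)=\log M$.*

The proof is in Appendix A.

### 3.2 Building a robust encoder

**Lemma 3.4** (Ball carving). *Let $\lambda$ be a finite Borel measure on $\mathbb R^p$ and let $R,t>0$. There is a countable $t$-separated family of Borel sets, each contained in a ball of radius $R$, with total mass at least $e^{-pt/R}\lambda(\mathbb R^p)$.*

*Proof.* Draw centers with arrival times from a unit Poisson process on $\mathbb R^p\times(0,\infty)$. To a center $c$ assign the points of $B(c,R)$ that are more than $R+t$ from every earlier center. These sets are $t$-separated by the triangle inequality. A fixed point is covered exactly when the earliest center within distance $R+t$ of it lies within distance $R$. This has probability $(1+t/R)^{-p}\ge e^{-pt/R}$. Some realization covers at least the expected mass. ∎

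**Lemma 3.5** (Small balls). *For $x\sim\mu$, $y\in\mathbb R^k$, $0<r\le\sqrt V$ and $c\ge1$,*
$$\mathbb P(|Px-y|\le r/c)\le e^{-\mathcal L(r)}(\sqrt e/c)^{n(r)}.$$

*Proof.* Markov's inequality for $\exp(-c^2|Px-y|^2/2v^2)$ bounds the probability by
$$e^{n(r)/2}\prod_{i\le k}(1+c^2\sigma_i^2/v^2)^{-1/2}.$$
Now use $\frac12\log(1+c^2a^2)\ge\log^+a+\min(a^2,1)\log c$ with $a=\sigma_i/v$. This inequality is immediate for $a\ge1$ and follows from concavity in $a^2$ for $a\le1$. ∎

**Theorem 3.6** (Construction). *In the copy model, a continuous encoder achieves $r=r_\star/2000$.*

*Proof.* Evaluate $w,m,\mathcal L,\mathcal H$ at $r_\star$. We first build a continuous real function $h$ of the last $d-k$ coordinates and a set $U$ with $\mu(U)\ge0.95$ such that, for every $x\in U$,
$$h\text{ is constant on }B(x,r)\qquad\text{and}\qquad\mu\{h=h(x)\}\le e^{3/2-\mathcal H}.\tag{1}$$

An index $i>k$ with $\sigma_i\ge2w$ contributes at least $3/4$ to $m$, so there are at most $4m/3$ such indices. For the other indices $i>k$,
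$$\log^+(\sigma_i/w)\le\tfrac12(\sigma_i^2/w^2-1)_+\le2(1-w^2/\sigma_i^2)_+,$$
so together they contribute at most $2m$ to $\mathcal H$. If $m<3/4$, it follows that $\mathcal H\le3/2$, and we take $h=0$ and $U=\mathbb R^d$.

Suppose $m\ge3/4$. Let $p=\min(\lceil4m/3\rceil,\#\{i>k:\sigma_i>w\})$ and $J=\{k+1,\dots,k+p\}$. Then $m\le p\le3m$, and $J$ contains every $i>k$ with $\sigma_i\ge2w$. Hence
$$\mathcal H\le2p+\sum_{i\in J}\log(\sigma_i/w).\tag{2}$$
Put $R=e^{-5/2}w\sqrt p$. Since $w=r_\star\sqrt m$, we have $pr/R\le\sqrt3\,e^{5/2}/2000<0.011$. Apply Lemma 3.4 to the law of the coordinates $x_J$, with $t=4r$. It gives sets $C_1,C_2,\dots$ of total mass at least $0.95$. Define
$$U=\Big\{x:x_J\in\bigcup_aC_a\Big\},\qquad h(x)=\sum_{a\ge1}a\,\min\Big\{1,\Big(2-\frac{\operatorname{dist}(x_J,C_a)}r\Big)_+\Big\}.$$
By separation, the sum is locally finite and has at most one nonzero term. So $h$ is continuous, and it equals $a$ whenever $\operatorname{dist}(x_J,C_a)\le r$.

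Positive level sets of a distance function are Lebesgue null. Up to a null set, $h(x)=a$ therefore forces $x_J$ into a ball of radius $R+r$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. Bounding the Gaussian density by its maximum gives
$$\mu\{h=a\}\le\prod_{i\in J}\frac{\sqrt{e/p}\,(R+r)}{\sigma_i}\le e^{0.011-2p}\prod_{i\in J}\frac w{\sigma_i}.$$
Together with (2), this proves (1).

Now let $e_1$ be the first coordinate vector of $\mathbb R^k$ and set
$$g(x)=Px+T\,h(x)\,e_1.$$
Condition on a gallery item $x_1\in U$. Call $j\ne1$ a *rival* if $h(x_j)=h(x_1)$ and $|Px_j-Px_1|\le2r$. These two conditions involve disjoint sets of coordinates, so they are independent. By (1) and Lemma 3.5 with $c=1000$, each $j$ is a rival with probability at most $e^2/(1000M)$. By Markov's inequality, the probability of $K$ or more rivals is below $0.01$.

For $z\in B(x_1,r)$ we have $|g(z)-g(x_1)|\le r$. If $h(x_j)=h(x_1)$ and $j$ is not a rival, then $|g(z)-g(x_j)|>r$. If $h(x_j)\ne h(x_1)$, then
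$$|g(z)-g(x_j)|\ge T|h(x_j)-h(x_1)|-|x_j-x_1|-r.$$
Choose a deterministic $T$ so large that, with probability at least $0.99$, the right side exceeds $r$ for all such $j$. The total failure probability is at most $0.07$. ∎

### 3.3 Rounding an arbitrary encoder

The two lemmas in this subsection hold for any data distribution.

**Lemma 3.7** (Continuous surrogate). *Let $g$ be admissible and $0<\eta<r$. There is a continuous $\tilde g:\mathbb R^d\to\mathbb R^k$, independent of the gallery, such that every point of $\tilde g(B(q_i,r-\eta))$ retrieves $i$ whenever query $i$ is $r$-robust. The gallery is still embedded by $g$.*

*Proof.* If $g$ is continuous, take $\tilde g=g$. Otherwise $K=1$, and the set of points that retrieve $i$ is convex. Take a locally finite continuous partition of unity $(\varphi_a)$, indexed by the points of a fine lattice, with $\varphi_a$ supported in $B(a,\eta)$. Put $\tilde g=\sum_a\varphi_a\,g(a)$. Then $\tilde g(B(q_i,r-\eta))$ lies in the convex hull of $g(B(q_i,r))$. ∎

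**Lemma 3.8** (Rounding). *Suppose that an admissible $g$ achieves $r$ and that $\varepsilon:=K/(N-1)<1$. Take $\tilde g$ from Lemma 3.7 with $\eta=r/2$. There is a Borel set $A$ with $\mu(A)\ge5/9$ and the following properties.*

*(a) For every $y\in\mathbb R^k$, $\ \mu\{q\in A:y\in\tilde g(B(q,r/2))\}\le10\varepsilon$.*

*(b) For every $b\in[1,k]$ and every finite Borel measure $\lambda$ on $A$, there is a countable $r$-separated family of Borel sets $S_a\subset A$ with*
$$\sum_a\lambda(S_a)\ge\tfrac12e^{-b}\lambda(A),\qquad\mu(S_a)\le(17k/b)^k\varepsilon\ \text{ for all }a.$$

*Proof.* **A local scale.** Let $\nu$ be the law of $g(x)$ for $x\sim\mu$, and define
$$\rho(y)=\min\{t\ge0:\nu(B(y,t))\ge\varepsilon\}.$$
The function $\rho$ is finite and 1-Lipschitz. The open ball of radius $\rho(y)$ around $y$ has $\nu$-mass at most $\varepsilon$.

Call a pair $(q,x)$ *good* if, given $(q_1,x_1)=(q,x)$, query 1 is $r$-robust with probability greater than $1/2$. A random pair is good with probability at least $0.8$. Every good pair satisfies
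$$|y-g(x)|<\rho(y)\qquad\text{for all }y\in g(B(q,r))\cup\tilde g(B(q,r/2)).\tag{3}$$
Indeed, if (3) fails at $y$, then $B(y,|y-g(x)|)$ has $\nu$-mass at least $K/(N-1)$. A binomial variable with integer mean has that mean as its median (Kaas and Buhrman, 1980). So with probability at least $1/2$, this ball contains $K$ of the other gallery embeddings, and query 1 is not robust.

By exchangeability, both $(q,x)$ and $(x,q)$ are good with probability at least $0.6$. Take a Borel set of such pairs with this probability. Let $A$ be the set of $q$ for which its conditional probability given $q$ is at least $0.1$. Then $\mu(A)\ge(0.6-0.1)/0.9=5/9$.

**Proof of (a).** By (3), one tenth of the mass in (a) is at most $\mathbb P(|g(x)-y|<\rho(y))\le\varepsilon$.

**Proof of (b).** Let $q,q'\in A$ with $|q-q'|\le r$. Choose $x$ such that $(q,x)$ and $(x,q)$ are both good, and write $y=g(q)$, $y'=g(q')$, $c=g(x)$. Three uses of (3) give
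$$|y-c|<\rho(y),\qquad|y'-c|<\rho(y'),\qquad|c-y|<\rho(c).$$
Since $\rho$ is 1-Lipschitz, $\rho(y)<2\rho(c)<4\rho(y')$. Exchanging $q$ and $q'$, we obtain
$$\tfrac14\rho(y)<\rho(y')<4\rho(y),\qquad|y-y'|<\rho(y)+\rho(y').\tag{4}$$

By (3), $\rho\circ g$ is positive on $A$. Split $A$ into layers
$$A^j=\{q\in A:4^j\le\rho(g(q))<4^{j+1}\},\qquad j\in\mathbb Z.$$
By (4), the layers of each parity form an $r$-separated family. Keep a parity that carries at least half of $\lambda(A)$.

For each retained layer, apply Lemma 3.4 to the image under $g$ of $\lambda$ restricted to $A^j$, with $t=8\cdot4^j$ and $R=tk/b$. Pull the resulting sets back to $A^j$. They cover at least a fraction $e^{-b}$ of $\lambda(A^j)$. They are $r$-separated, because by (4) two points of $A^j$ within distance $r$ have embeddings less than $t$ apart.

Let $S$ be one of these sets. Take a maximal subset of $g(S)$ with pairwise distances at least $4^j$. By comparison of volumes, it has at most $(1+2R/4^j)^k\le(17k/b)^k$ points. The open balls of radius $4^j$ around these points cover $g(S)$. Each has $\nu$-mass at most $\varepsilon$, since $\rho\ge4^j$ at its center. Thus $\mu(S)\le(17k/b)^k\varepsilon$. ∎

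### 3.4 Bounding the radius of every encoder

We need three facts about Gaussian measures.

**Lemma 3.9** (Waist inequality; Akopyan and Karasev, 2018, Theorem 1.1). *Let $\lambda$ be a Gaussian measure on $\mathbb R^d$ with principal standard deviations $\tau_1\ge\dots\ge\tau_d>0$, and let $f:\mathbb R^d\to\mathbb R^k$ be continuous. There is a point $y$ such that, for all $t>0$,*
$$\lambda\{q:y\in f(B(q,t))\}\ge\mathbb P\Big(\sum_{i\le k}\tau_i^2\xi_i^2\le t^2\Big),$$
*where the $\xi_i$ are independent standard normals.*

By Markov's inequality, the right side is at least $1-t^{-2}\sum_{i\le k}\tau_i^2$.

**Lemma 3.10** (Separated sets). *Let $\lambda$ be Gaussian with covariance at most $\theta^2I$. Every countable $r$-separated family of Borel sets with total mass at least $e^{-a}$ contains a set $S$ with*
$$\log(1/\lambda(S))\le4+2a+16a^2\theta^2/r^2.$$

The proof is in Appendix B.

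The last lemma lowers all standard deviations to a chosen level $\theta$ at a controlled cost. Put
$$\mathcal I(\theta)=\sum_{i\le d}\log^+\frac{\sigma_i}\theta,\qquad s(\theta)=\sum_{i\le d}\Big(1-\frac{\theta^2}{\sigma_i^2}\Big)_+.$$

**Lemma 3.11** (Conditioning). *Let $\mu(A)\ge5/9$ and $\theta>0$. There are a Gaussian measure $\lambda$ with principal standard deviations $\min(\sigma_i,\theta)$ and a Borel set $A'\subset A$ such that $\lambda(A')\ge1/2$ and*
$$\lambda(S)\le e^{\mathcal I(\theta)+5\sqrt{s(\theta)}}\,\mu(S)\qquad\text{for all Borel }S\subset A'.$$

*Proof.* Write $X\sim\mu$ as $X=W+Z$. Here $W$ and $Z$ are independent centered Gaussians with diagonal covariances $(\sigma_i^2-\theta^2)_+$ and $\min(\sigma_i^2,\theta^2)$. Let $\mu_W$ be the law of $X$ given $W$. Then
$$\log\frac{d\mu_W}{d\mu}(X)=\mathcal I(\theta)+\frac12\sum_{i:\sigma_i>\theta}\Big(\frac{X_i^2}{\sigma_i^2}-\frac{Z_i^2}{\theta^2}\Big).$$
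In each term, $X_i/\sigma_i$ and $Z_i/\theta$ are standard normals with correlation $\theta/\sigma_i$. The expression therefore has mean $\mathcal I(\theta)$ and variance $s(\theta)$. By Chebyshev's inequality, it exceeds $\mathcal I(\theta)+5\sqrt{s(\theta)}$ with probability at most $1/25$.

Since $5/9-1/25>1/2$, there is a value of $W$ for which the points of $A$ that obey this density bound have $\mu_W$-mass at least $1/2$. Take these points as $A'$, and take $\lambda=\mu_W$. ∎

**Theorem 3.12** (Upper bound). *For any exchangeable pair distribution with marginals $\mu$, an admissible encoder that achieves $r$ satisfies $r\le\sqrt{10V}$ and $r\le4e^{28}r_\star$.*

*Proof.* Take $\tilde g$ with $\eta=r/2$. Lemma 3.9 for $\mu$ gives a point $y$ that lies in $\tilde g(B(q_i,r/2))$ with probability at least $1-4V/r^2$. This point retrieves at most $K$ indices. Averaging over $i$ gives $0.9\le K/N+4V/r^2$, so $r^2\le10V$.

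Put $r_0=r/4<\sqrt V$ and $\varepsilon=K/(N-1)\le1$. Evaluate $v,w,n,m$ at $r_0$. We claim that
$$\log(1/\varepsilon)\le\mathcal C(r_0)+27(n+m).\tag{5}$$
This is trivial if $\varepsilon=1$. Otherwise take $A$ from Lemma 3.8.

**Case 1: $r_0>\sqrt k\,\sigma_k$.** Apply Lemma 3.11 with $\theta=v$. Since $v>\sigma_k$, we have $\mathcal I(v)=\mathcal L(r_0)$ and $s(v)\le n$. The top $k$ variances of $\lambda$ sum to $r_0^2$. By Lemma 3.9, for some $y$ the set $\{q:y\in\tilde g(B(q,r/2))\}$ has $\lambda$-mass at least $3/4$. Its intersection with $A'$ has $\lambda$-mass at least $1/4$, and $\mu$-mass at most $10\varepsilon$ by Lemma 3.8(a). Hence
$$\log(1/\varepsilon)\le\mathcal L(r_0)+5\sqrt n+\log40,$$
which implies (5).

**Case 2: $r_0\le\sqrt k\,\sigma_k$.** Now $n=k$. As $b$ ranges over $[1,k]$ and $\theta$ over $[w,\sigma_k]$, the quantity $\beta=b\theta/r_0$ takes every value between $w/r_0=\sqrt m$ and $k\sigma_k/r_0$. The upper endpoint is at least $\sqrt k$. We can therefore choose $b$ and $\theta$ with $\beta^2=\max(k,m)$.

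Apply Lemma 3.11 at this $\theta$. Then apply Lemma 3.8(b) to $\lambda$ restricted to $A'$, and intersect the resulting sets with $A'$. This gives an $r$-separated family with total $\lambda$-mass at least $e^{-b}/4\ge e^{-3b}$. Each member has $\lambda$-mass at most
$$e^{\mathcal I(\theta)+5\sqrt{s(\theta)}}(17k/b)^k\varepsilon.$$
Lemma 3.10 with $a=3b$ and $r=4r_0$ yields
$$\log(1/\varepsilon)\le k\log\frac{17k}b+\mathcal I(\theta)+5\sqrt{s(\theta)}+4+6b+9\beta^2.\tag{6}$$
By Lemma 3.3(c) and $\beta\ge\sqrt k$,
$$k\log\frac{17k}b+\sum_{i\le k}\log\frac{\sigma_i}\theta=\mathcal L(r_0)+k\log\frac{17\sqrt k}\beta\le\mathcal L(r_0)+3k.$$
Since $\theta\ge w$, the terms of $\mathcal I(\theta)$ with $i>k$ sum to at most $\mathcal H(r_0)$, and $s(\theta)\le k+m$. Substituting these bounds into (6), with $b\le k$ and $\beta^2\le k+m$, gives (5).

Finally, $M\le2/\varepsilon$. By (5) and Lemma 3.3(a),
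$$\mathcal C(r_\star)=\log M\le\mathcal C(r_0)+28(n+m)\le\mathcal C(e^{-28}r_0).$$
As $\mathcal C$ is strictly decreasing, $e^{-28}r_0\le r_\star$. ∎

Theorems 3.6 and 3.12 together give the main result.

**Theorem 3.13** (Optimal radius). *In the copy model, for every nondegenerate Gaussian distribution on $\mathbb R^d$, every $1\le k<d$ and all $N\ge2K$,*
$$r_{\rm opt}\asymp r_\star,\qquad\text{where}\quad\mathcal L(r_\star)+\mathcal H(r_\star)=\log(N/K).$$

**Remark 3.14.** The upper bound also applies to data $(G(q_i),G(x_i))$ produced from Gaussian latent pairs by a 1-Lipschitz generator $G$. If $g$ achieves $r$ on such data, then $g\circ G$ achieves $r$ on the latent pairs.

## 4. Consequences

This section works in the copy model.

### 4.1 When projection is enough

**Corollary 4.1.** *Let $r_1$ solve $\mathcal L(r_1)=\log M$. The largest radius achieved by the projection $P$ is $\asymp r_1$. If $M\le k^k$, then also $r_{\rm opt}\asymp r_1$.*

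*Proof.* Use Lemma 3.5 at $r_1$ with $c=20$, and count rivals as in Theorem 3.6 with $h=0$. This shows that $P$ achieves $r_1/40$. The robust recall of $P$ does not depend on $\sigma_{k+1},\dots,\sigma_d$. When these tend to zero, $r_\star\to r_1$ by Lemma 3.3(b). Theorem 3.12 thus gives the matching bound for $P$.

Suppose $M\le k^k$. Then $r_\star\ge\sigma_k/\sqrt k$, since otherwise $\mathcal L(r_\star)>k\log k$. By Lemma 3.3(b), $\mathcal H(r_\star)\le k/2$, and $\mathcal H(r_\star)\le1/2$ if $r_\star>\sqrt k\,\sigma_k$. In either case $\mathcal H(r_\star)\le n(r_\star)/2$. Therefore
$$\mathcal L(r_\star)\le\log M\le\mathcal L(r_\star/\sqrt e),$$
which means $r_1\le r_\star\le\sqrt e\,r_1$. ∎

For example, let $\sigma_i^2=i^{-\alpha}$ with $\alpha>0$ fixed, $k\ge3$ and $\log M\le k$. At $v^2=t^{-\alpha}$ we have $\mathcal L=\frac\alpha2\sum_{i\le k}\log^+(t/i)$, which equals $\log M$ at some $t$ of order $\log M$. Up to constants depending on $\alpha$, it follows that $r_{\rm opt}^2$ is
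$$k^{1-\alpha}\ \ (\alpha<1),\qquad1+\log\frac k{\log M}\ \ (\alpha=1),\qquad(\log M)^{1-\alpha}\ \ (\alpha>1).$$
So dimensions beyond $\log M$ improve the order of the radius exactly when $\alpha\le1$.

### 4.2 Isotropic data

**Corollary 4.2.** *Let $\mu=\mathcal N(0,I_d)$ with $d\ge4(k+\log M)$. Then*
$$r_{\rm opt}\asymp\begin{cases}\sqrt k\,M^{-1/k},&M\le k^k,\\[2pt]\big(k+\log(M/k^k)\big)^{-1/2},&M\ge k^k.\end{cases}$$

*Proof.* Here $\mathcal L(r)=k\log(\sqrt k/r)$, so the first case is Corollary 4.1. For the second, put $\Lambda=k+\log(M/k^k)$, $D=d-k\ge3\Lambda$ and $u=r_\star^{-2}$. The equation for $r_\star$ becomes
$$\frac k2\log\frac uk+\frac D2\log\Big(1+\frac uD\Big)=\Lambda-k.$$
The left side is at most $u-k/2$, so $u\ge\Lambda/2$. It is increasing in $u$, and at $u=3\Lambda$ it is at least $\frac32\Lambda\log2>\Lambda$. So $u\le3\Lambda$. ∎

At $M=(\kappa k)^k$ with $\kappa\ge1$, the best encoder thus beats the projection by a factor of order $\kappa/\sqrt{1+\log\kappa}$. The condition $M^{1/k}\le k$ in Corollary 4.1 can therefore be relaxed by no more than a constant factor.

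The constants in Theorem 3.13 are large. For isotropic data with $\log N=o(k)$, a separate argument gives the exact leading constant.

**Proposition 4.3.** *For $\mu=\mathcal N(0,I_d)$ and $K=1$,*
$$\sqrt{k/2}-1-\sqrt{\log(10N)}\le r_{\rm opt}\le\sqrt{k/2}.$$

*Proof.* Let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$. The projection fails at radius $r$ with probability at most $N\,\mathbb P(\chi_k\le\sqrt2\,r)$. The lower bound follows from $\mathbb P(\chi_k\le\sqrt k-1-t)\le e^{-t^2/2}$.

For the upper bound, suppose $g$ achieves $r$, and take $\tilde g$ from Lemma 3.7. Write $q_1,q_2=(a\pm b)/\sqrt2$ with $a,b$ independent standard Gaussian vectors. For fixed $a$, the map
$$b\mapsto\tilde g\big((a+b)/\sqrt2\big)-\tilde g\big((a-b)/\sqrt2\big)$$
is odd and continuous. The $t$-neighborhood of the zero set of any such map into $\mathbb R^k$ has standard Gaussian mass at least $\mathbb P(\chi_k\le t)$ (Akopyan and Karasev, 2018, Theorem 4.2). So the sets $\tilde g(B(q_1,r-\eta))$ and $\tilde g(B(q_2,r-\eta))$ meet with probability at least $\mathbb P(\chi_k\le\sqrt2(r-\eta))$.

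When they meet, one of the two queries is not robust, so this probability is at most $0.2$. Let $\eta\to0$, and recall that the median of $\chi_k$ is below $\sqrt k$. ∎

### 4.3 The RetrievalGuard certificate

Let $f$ be a Borel base encoder with $|f|\le F$, and let $g(x)=\mathbb E f(x+\tau Z)$ with $Z\sim\mathcal N(0,I_d)$ and $\tau>0$. Define the margin
$$\Delta=\Big(\min_{j\ne1}|g(q_1)-g(x_j)|-|g(q_1)-g(x_1)|\Big)_+.$$
Wu et al. (2022) certify Recall@1 at the radius $r_{\rm RG}=2\tau\,\Phi^{-1}\big(\frac12+\frac\Delta{8F}\big)$.

**Proposition 4.4.** *On data with law $\mu$, $\mathbb E\,r_{\rm RG}^2\le\sigma_1^2$ for all $f,\tau,k$ and $N\ge2$.*

*Proof.* We have $\Delta\le|g(q_1)-g(x_2)|\le2F$. By convexity, $\Phi^{-1}(\frac12+t)\le2.7t$ for $0\le t\le\frac14$. Hence $r_{\rm RG}\le0.675\,\tau\Delta/F$.

For $x\sim\mu$, the largest squared canonical correlation between $x$ and $x+\tau Z$ is $\sigma_1^2/(\sigma_1^2+\tau^2)$. For jointly Gaussian vectors this is also the squared maximal correlation (Janson, 1997, Chapter 10). Applying this to each coordinate of $f$, and using the independence of $q_1$ and $x_2$, gives
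$$\mathbb E\Delta^2\le2\,\mathbb E|g(x)-\mathbb Eg(x)|^2\le\frac{2F^2\sigma_1^2}{\sigma_1^2+\tau^2}.$$
The claim follows because $2\cdot0.675^2<1$. ∎

On standard Gaussian data, this formula cannot certify 90% of the queries at a radius above $1.06$. For $N\le e^k$, the projection achieves a radius of order $\sqrt k$. The proposition limits the certificate only, and the smoothed encoder itself may be more robust.

## 5. Conclusion

We determined, up to universal constants, the largest $\ell_2$ radius at which a shared encoder can retrieve perturbed copies from a Gaussian gallery. Principal component projection attains this order for galleries of size up to $k^k$, and adding a hash attains it for all sizes.

The upper bound shows that adversarial queries exist but gives no efficient way to find them. We have not determined the optimal radius for separate query and gallery encoders, for several gallery items per identity, or for other attack norms. A matching construction when the query is a different image of the same identity also remains open.

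## Appendix A. Proof of Lemma 3.3

The functions $v(r)$ and $w(r)$ are continuous, increasing and piecewise smooth. By their expressions as sums, $n$ and $m$ are nonincreasing.

On an interval where exactly $j$ indices $i\le k$ have $\sigma_i>v$, we have $r\,dr=jv\,dv$ and $d\mathcal L=-j\,dv/v$. On an interval where exactly $j'$ indices $i>k$ have $\sigma_i>w$, we have $r^{-3}dr=j'w^{-3}dw$ and $d\mathcal H=-j'\,dw/w$. Thus
$$\frac{d\mathcal L}{d\log r}=-n(r),\qquad\frac{d\mathcal H}{d\log r}=-m(r).$$
Integrating from $e^{-t}r$ to $r$ gives (a).

For (b), sum the inequality $\log^+(\sigma_i/w)\le\frac12\sigma_i^2(w^{-2}-\sigma_i^{-2})_+$ over $i>k$.

For (c), note that $v\le\sigma_k$ holds exactly when $r\le\sqrt k\,\sigma_k$, and in that case $v=r/\sqrt k$.

For (d), the function $\mathcal C$ is continuous. By (a) and $n\ge1$, it is strictly decreasing and tends to infinity as $r\to0$. Also $\mathcal L(\sqrt V)=0$, so (b) gives $\mathcal C(\sqrt V)\le1/2<\log M$. ∎

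## Appendix B. Proof of Lemma 3.10

For a set $S$ in the family, write $S^+=S+B(0,r/2)$. These enlargements are disjoint, so their total mass is at most 1. Hence some $S$ has $\lambda(S)>0$ and $\lambda(S^+)\le e^a\lambda(S)$.

If $\lambda(S)\ge\Phi(-2)>e^{-4}$, we are done. Otherwise write $\lambda(S)=\Phi(-t)$ with $t>2$, and put $\delta=\min(r/(2\theta),t)$. The measure $\lambda$ is a $\theta$-Lipschitz image of the standard Gaussian. The Gaussian isoperimetric inequality (Borell, 1975) therefore gives $\lambda(S^+)\ge\Phi(-t+\delta)$. Since $\Phi'(u)\ge u\,\Phi(-u)$ for $u\ge0$,
$$a\ge\log\frac{\Phi(-t+\delta)}{\Phi(-t)}\ge\int_{t-\delta}^tu\,du\ge\frac{t\delta}2.$$
So either $t^2\le2a$ or $t\le4a\theta/r$. Finally, for $t\ge2$,
$$\Phi(-t)\ge\frac t{1+t^2}\,\Phi'(t)\ge e^{-t^2}.$$
Thus $\log(1/\lambda(S))\le t^2\le2a+16a^2\theta^2/r^2$. ∎
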